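\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\GRB}{\textsc{GRB-SympNet}}

\begin{document}

\title{\textsc{UniRidge}: Univariate Symplectic Layers with Bounded Overhead and Fixed-Depth Approximation on Lifted Data Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized-ridge spline networks (\GRB{}s) are exactly symplectic, but their approximation theorem on $\R^{2d}$ needs splines in $m=d$ variables and gives no control of the depth. We show that, for every $1\le m\le d$, a full-ridge layer is a $C^s$ limit on compact sets of networks with ridge dimension $m$ and $O_d((s+1)^{d-m})$ layers. This number does not depend on the accuracy. We then make the total depth independent of the accuracy in three settings. On a compact convex part of the Lagrangian data section, every smooth symplectic embedding is matched exactly to order $s$ by finitely many smooth full-ridge layers. This gives spline networks of depth $O_d((s+1)^{2d-m})$ when the base map is strongly monotone, with a target-dependent surcharge otherwise. Over such a set, smooth symplectic embeddings that map fibers to fibers are approximated at fixed depth on full-dimensional compact sets. Finally, outside a set of arbitrarily small measure, one depth $O_d((s+1)^{2d-m})$ serves all injective $C^{\max(s,1)}$ symplectic maps. Both exponents are optimal.
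\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ymplectic} networks build a conservation law of mechanics into a learned model. Each layer is the exact flow of a simple Hamiltonian, so the law holds for all parameter values. A simple layer can express little, however, and one needs to know how many layers a given map requires.

The \textsc{CaLiSym} framework of Papatheodorou et al.~\cite{calisym} applies such networks to forced and dissipative systems. It places the measured state and its ports on a section of a phase space $\R^{2d}$ and learns a symplectic map there. Its predictor, \GRB{}, uses Hamiltonians that are tensor-product splines of $m$ commuting linear forms. The approximation theorem of \cite[App.~C]{calisym} states that these networks are $C^s$-dense among symplectic maps when $m=d$.

That theorem has two limitations. First, a spline with $G$ intervals in each of $d$ variables has about $G^d$ coefficients and is costly to evaluate, so practical models take $m\ll d$. For them, \cite{calisym} covers only targets whose potentials already have a ridge decomposition. Second, the error bound contains a term $\varepsilon_{\rm Henon}$ that no refinement of the splines reduces. It is made small only by adding an unspecified number of layers.

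We remove the first limitation at the cost of a constant factor in depth. We remove the second on the data section, where the predictor is trained and queried, and in two full-dimensional settings.

\subsection{Contributions}
Fix $1\le m\le d$ and $s\ge0$, and put $\bar s=\max(s,1)$ and
\begin{equation}\label{eq:constants}
\begin{aligned}
\kappa&=(2d+1)\left[2\binom{s+1+d-m}{d-m}+8d+2\right],\\
\beta&=\binom{d+s+1}{d}.
\end{aligned}
\end{equation}
For fixed $d$, these have orders $(s+1)^{d-m}$ and $(s+1)^d$.

\begin{itemize}
\item \textbf{Every ridge dimension at bounded overhead.}
On any compact set, $\kappa$ layers of ridge dimension $m$ reproduce a full-ridge layer to any $C^s$ accuracy (Theorem~\ref{thm:ridge}). We call the construction \textsc{UniRidge}. For univariate splines and the uniform norm, $\kappa=(2d+1)(10d+2)$.

\item \textbf{No H\'enon error on the data section.}
Along a compact convex part of the section, a smooth symplectic embedding is matched exactly to order $s$ by $L_0+8\beta$ smooth full-ridge layers (Theorem~\ref{thm:section}). The number $L_0$ depends on the target and the set, and is zero if the base map is strongly monotone. For the fiber-affine maps generated by the lifted Hamiltonians of \cite{calisym}, approximation at fixed depth extends to full-dimensional compact sets over the same base.

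\item \textbf{One depth for all targets, off a small set.}
Depth $\kappa(8\beta+20)$ suffices for every injective $C^{\bar s}$ symplectic map on every compact set, after a subset of arbitrarily small measure is removed (Theorem~\ref{thm:lusin}).

\item \textbf{Matching lower bounds.}
For fixed $d$, the orders $(s+1)^{d-m}$ and $(s+1)^{2d-m}$ cannot be lowered. The count $8\beta$ is optimal within a factor $8$ for all $d$ and $s$ (Theorem~\ref{thm:lower}).
\end{itemize}

We do not prove an accuracy-independent depth for uniform approximation of a general target on a full-dimensional set. There our result is the bounded overhead of Theorem~\ref{thm:ridge}.

\section{Related Work}
The results draw on three lines of work.

\subsection{Universality of Symplectic Networks}
Turaev~\cite{turaev} proved that compositions of H\'enon-like maps approximate symplectic embeddings of a ball. Janik and Benner~\cite{janik} repaired a step of the proof, and Berger and Turaev~\cite{berger} treated analytic maps and tori. Jin et al.~\cite{jin} used Turaev's theorem for \textsc{SympNet}s. Tapley~\cite{tapley} introduced ridge and generalized-ridge networks and proved a uniform approximation theorem for Hamiltonian flows.

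Each neuron of a gradient module in \cite{jin} is a layer with $m=1$, so qualitative density for $m=1$ is implicit in that work. The number of such layers grows with the accuracy, and this growth is what Theorem~\ref{thm:ridge} removes. Recently, He~\cite{he} added fiber-preserving maps to the list of basic layers. Theorem~\ref{thm:section}(c) approximates them by a fixed number of ridge layers when their base map is an embedding.

\subsection{Approximation at Fixed Size}
Labeling small cubes by a sum of univariate staircases is Kolmogorov's idea~\cite{kolmogorov}. Fixed-size approximation with derivatives is studied for unconstrained networks by Li, Yang and Zhang~\cite{li}. Lui, Xu and Zhang~\cite{lui} obtain fixed-depth $C^1$ approximation of planar diffeomorphisms by spline couplings, through the classical factorization into maps that change one coordinate. We use that factorization too. Neither architecture has a symplectic constraint. Our lower bounds adapt the counting of Taylor coefficients associated with Hilbert's thirteenth problem~\cite{vitushkin}.

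\subsection{Control and Jet Interpolation}
Conjugating a short evolution by a large kick is a device from small-time control; see Duca and Nersesyan~\cite{duca} and, for classical mechanics, Kazandjian, Pozzoli and Sigalotti~\cite{kps}. We use it to make one momentum serve as temporary storage without adding a coordinate. Correcting jets degree by degree with shears is known at isolated points~\cite{forstneric,low}. We carry out the correction along a whole Lagrangian section.

\section{Lifted Dynamics and Symplectic Approximation}

\subsection{Base--Fiber Coordinates}
We write $(q,p)\in\R^d\times\R^d$ for the base--fiber coordinates $(\mathbf b,\boldsymbol\zeta)$ of \cite{calisym}. Thus $q$ contains the physical state and the ports. Taken over all port values, the data occupy the section $\{p=0\}$. The lifted Hamiltonians of \cite{calisym} are affine in $p$. Their flow maps therefore have the form $T^*F\circ S_V$, where $F$ is the flow of the base dynamics and
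\begin{equation}\label{eq:lift}
\begin{aligned}
T^*F(q,p)&=\bigl(F(q),DF(q)^{-\top}p\bigr),\\
S_V(q,p)&=\bigl(q,p+\nabla V(q)\bigr).
\end{aligned}
\end{equation}

\subsection{Generalized-Ridge Layers}
A \emph{layer} of ridge dimension $m$ is a map
\begin{equation}\label{eq:layer}
(q,p)\mapsto\bigl(q+A^\top\nabla K(\xi),\;p-B^\top\nabla K(\xi)\bigr),
\end{equation}
where $\xi=Ap+Bq$, $K\in C^{s+1}(\R^m)$, and the ridge matrices $A,B\in\R^{m\times d}$ satisfy $AB^\top=BA^\top$. This condition says that the components of $\xi$ Poisson-commute. The layer is the time-one flow of $K(\xi)$, with the step size absorbed into $K$.

A \emph{network} of depth $L$ is a composition of $L$ layers. It is \emph{full-ridge} if $m=d$ and \emph{smooth} if every $K$ is $C^\infty$. It is a \GRB{} if every $K$ is a finite linear combination of tensor-product B-splines. We never need the smooth tail of \cite{calisym}. Unless stated otherwise, the knots are simple, the degree is any fixed $r\ge s+2$, and the grid may be refined.

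The inverse of a layer is the layer with Hamiltonian $-K$. Conjugation by an affine symplectic map, or by a dilation $(q,p)\mapsto(q,\lambda p)$, takes layers to layers of the same ridge dimension.

\subsection{Qualitative Density}
We use the following known result.

\begin{proposition}\label{prop:density}
Let $k\ge1$, and let $\Psi$ be a $C^k$ symplectic embedding of a neighborhood of a compact convex set $\cK\subset\R^{2d}$. Then $\Psi$ is a $C^k(\cK)$ limit of smooth full-ridge networks.
\end{proposition}

It combines three published theorems. A $C^k$ symplectic diffeomorphism, $k\ge1$, is a $C^k$ limit of smooth ones~\cite{zehnder}. A smooth symplectic embedding of a convex open set agrees, on any compact subset, with a symplectic diffeomorphism of $\R^{2d}$~\cite{ekeland}. Such a diffeomorphism is a $C^k$ limit, on any ball, of compositions of polynomial H\'enon-like maps \cite[Thm.~2]{turaev}, \cite{janik}. These maps are smooth full-ridge networks \cite[App.~C]{calisym}.

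Some hypothesis on the domain is necessary, although the theorem in \cite{calisym} is stated for every open set. The map $\Psi(z)=(1+|z|^{-2})^{1/2}z$ is an injective symplectic map of $\R^2\setminus\{0\}$. Suppose a network is $\varepsilon$-close to it on the unit circle. By the winding number, the image of the unit disc then contains the disc of radius $\sqrt2-\varepsilon$. Networks preserve area, so $\varepsilon\ge\sqrt2-1$.

\section{Methods}
This section fixes the notion of approximation and builds the components used in the proofs.

\subsection{Problem Setting}
For compact $\cK\subset\R^{2d}$, the norm $\|\cdot\|_{C^s(\cK)}$ is the maximum over $\cK$ of all partial derivatives of order at most $s$. Derivatives in all $2d$ variables count, even if $\cK$ has no interior.

We call $\Psi$ \emph{$(m,L)$-approximable on $\cK$} if, for every $\varepsilon>0$, some \GRB{} $\Phi$ of ridge dimension $m$ and depth at most $L$ satisfies $\|\Phi-\Psi\|_{C^s(\cK)}<\varepsilon$.

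Composition of $C^s$ maps is continuous for $C^s$ convergence on compact sets, and splines are $C^{s+1}$-dense on compact sets~\cite{schumaker}. Every network is therefore a limit of \GRB{}s with the same depth and ridge matrices. So it suffices to construct approximating networks with arbitrary $C^{s+1}$ Hamiltonians.

\subsection{Momentum Storage and Readout}
For $V\in C^{s+1}(\R^d)$, let $c(V)$ be the least $L$ with the following property. For every $\lambda\in\R$, the shear $S_{\lambda V}$ is a $C^s$ limit on compact sets of networks of ridge dimension $m$ and depth at most $L$. For smooth $f$, let $c'(f)$ be the least $L$ such that, on every ball, $f$ is a $C^{s+1}$ limit of functions $\partial_1U$ with $U$ smooth and $c(U)\le L$.

Both costs are subadditive and do not increase under multiplication by scalars. An upper bound on either passes to $C^{s+1}$ limits on balls. A function of one linear form in $q$ has $c\le1$.

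Write $q=(q',q'')$ with $q'\in\R^{d-m+1}$ and $q''\in\R^{m-1}$.

\begin{lemma}\label{lem:readout}
Let $f:\R^d\to\R$ and $g_1,\dots,g_n:\R^m\to\R$ be smooth, and let $a_j\in\R^{d-m+1}$. Then
\[
c\Bigl(\sum_{j=1}^n g_j\bigl(f(q)+a_j\cdot q',\,q''\bigr)\Bigr)\le 2c'(f)+n .
\]
\end{lemma}

\begin{IEEEproof}
By passing to limits, it suffices to prove the bound $2c(U)+n$ when $f=\partial_1U$. Let $\varphi_j$ be the layer with Hamiltonian
\[
-g_j(p_1/\lambda+a_j\cdot q',\,q'').
\]
Its $m$ linear forms commute, because $q''$ does not contain $q_1$. Put
\[
\xi=\bigl(p_1/\lambda+f(q)+a_j\cdot q',\,q''\bigr),\qquad \gamma=\partial_1g_j(\xi).
\]
The map $S_{-\lambda U}\circ\varphi_j\circ S_{\lambda U}$ sends $(q,p)$ to $(\tilde q,\tilde p)$, where
\begin{align*}
\tilde q&=q-\gamma e_1/\lambda,\\
\tilde p&=p+\bigl(\gamma a_j,\nabla_{q''}g_j(\xi)\bigr)+\lambda\bigl(\nabla U(q)-\nabla U(\tilde q)\bigr).
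\end{align*}
The last term equals $\gamma\int_0^1\nabla f(q-t\gamma e_1/\lambda)\,dt$. As $\lambda\to\infty$, the map therefore converges in $C^s$ on compact sets to the shear with potential $g_j(f+a_j\cdot q',q'')$.

The product of these $n$ maps is $S_{-\lambda U}\circ\varphi_n\circ\dots\circ\varphi_1\circ S_{\lambda U}$. For each $\lambda$, it is a limit of networks of depth $2c(U)+n$. Scalar multiples of the potential are obtained by scaling the $g_j$.
\end{IEEEproof}

\begin{lemma}\label{lem:product}
Let $f_1,\dots,f_d:\R\to\R$ be smooth. Then $c'\bigl(\sum_if_i(q_i)\bigr)\le d$. If all $f_i\ge0$, then $c'\bigl(\prod_if_i(q_i)\bigr)\le2d+1$.
\end{lemma}

\begin{IEEEproof}
Let $\hat f_i$ be an antiderivative of $f_i$. The function
\[
U_\delta=\hat f_1(q_1)+\delta^{-1}\sum_{i\ge2}\hat f_i(q_i+\delta q_1)
\]
has $c(U_\delta)\le d$, and $\partial_1U_\delta\to\sum_if_i(q_i)$ as $\delta\to0$.

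For the product, fix a ball. Choose $\hat f_1$ positive on its projection to the first axis, and modify it elsewhere so that it is positive everywhere. For $\delta>0$, the function $U_\delta=\hat f_1(q_1)\prod_{i\ge2}(f_i(q_i)+\delta)$ is the exponential of a sum of smooth univariate functions. The first part and Lemma~\ref{lem:readout} give $c(U_\delta)\le2d+1$. On the ball, $\partial_1U_\delta\to\prod_if_i(q_i)$.
\end{IEEEproof}

\subsection{A Partition of Unity by Products}\label{sec:partition}
Choose disjoint closed intervals $\Gamma_0,\dots,\Gamma_{2d}\subset(0,1)$ of positive length. Let $\tau$ be a smooth $1$-periodic function with $\tau=\nu$ on $\Gamma_\nu$. For an integer $G\ge1$ and $0\le\nu\le2d$, set
\begin{equation}\label{eq:chi}
\chi_\nu(q)=\frac{\prod_{i=1}^d\bigl(\nu-\tau(Gq_i)\bigr)^2}{\prod_{\nu'\ne\nu}(\nu-\nu')}.
\end{equation}
The polynomial $y\mapsto\prod_i(y-\tau(Gq_i))^2$ is monic of degree $2d$. Comparing leading coefficients in its Lagrange interpolation at $0,\dots,2d$ gives
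\begin{equation}\label{eq:unity}
\sum_{\nu=0}^{2d}\chi_\nu=1.
\end{equation}
The $\chi_\nu$ may be negative, which does no harm. Their derivatives of order $j$ are $O(G^j)$, and $c'(\chi_\nu)\le2d+1$ by Lemma~\ref{lem:product}.

Remove from $\R^d$ the slabs $\{Gq_i\in\Gamma_\nu+\mathbb Z\}$, $1\le i\le d$. We call the closures of the remaining components \emph{$\nu$-cells}. They are disjoint cubes of side less than $1/G$, and $\chi_\nu$ vanishes outside them.

\subsection{Motion along the Section}
\begin{lemma}\label{lem:move}
Let $\psi$ be a smooth embedding into $\R^d$ of a neighborhood of a compact set $X\subset\R^d$, and suppose that $\psi$ changes only the $i$th coordinate. There are a smooth function $U$ and a smooth full-ridge layer $\varphi$, whose ridge matrices depend only on $i$, such that $E=S_U\circ\varphi\circ S_{q_i^2/2}$ satisfies $E(q,0)=(\psi(q),0)$ for $q$ near $X$.
\end{lemma}

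\begin{IEEEproof}
Choose a smooth $K$ on $\R^d$ with $\partial_iK(y)=\psi_i(y)-y_i$ near $X$. Let $\varphi$ have Hamiltonian $K(q_1,\dots,q_{i-1},p_i,q_{i+1},\dots,q_d)$. The first shear sends $(q,0)$ to $(q,q_ie_i)$. For $q$ near $X$, the layer $\varphi$ then moves the position to $\psi(q)$.

Both maps are symplectic, so $p\cdot dq$ pulls back under their composition to a closed form on the section $\R^d$. Write this form as $d\sigma$. The image of a neighborhood of $X$ is then the graph of $\nabla(\sigma\circ\psi^{-1})$. Take $U=-\sigma\circ\psi^{-1}$ near $\psi(X)$.
\end{IEEEproof}

If a smooth symplectic map $W$ satisfies $W(q,0)=(F(q),0)$ on an open set, its derivative there is block triangular. Symplecticity then forces
\begin{equation}\label{eq:normal}
W(q,p)=\bigl(F(q)+O(|p|),\;DF(q)^{-\top}p+O(|p|^2)\bigr).
\end{equation}

\subsection{Sorting by Translations}
Take a cubic grid of mesh $\eta$ in $\R^{2d}$ and shrink each closed cube about its center by the factor $1-\delta$. We call the resulting cubes \emph{cores}. Distinct cores are at least $\delta\eta$ apart. Given a Borel measure of mass at most one, averaging over shifts of the grid gives a shift whose cores miss mass at most $2d\delta$.

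\begin{lemma}\label{lem:sort}
Let $Z_1,\dots,Z_N\subset\R^{2d}$ be disjoint compact sets, carrying a Borel measure of total mass at most one, and let $0<\delta<1$. There are compact sets $Z'_\alpha\subset Z_\alpha$, missing total mass at most $2d\delta$, with the following property. For every $v=(v_q,v_p)$ with $v_q\ne0$ and all large $t$, some smooth full-ridge network of depth $3$ equals $z\mapsto z+\alpha tv$ near $Z'_\alpha$, for every $\alpha$.
\end{lemma}

\begin{IEEEproof}
Use a shifted grid as above, so fine that each core meets at most one $Z_\alpha$. Let $Z'_\alpha$ be the part of $Z_\alpha$ in the cores. Write the finitely many relevant cores as $X_a\times Y_b$, with $X_a$ in $q$-space and $Y_b$ in $p$-space. Each has a label $\alpha=\alpha(a,b)$.

A smooth gradient can take prescribed constant values near disjoint compact sets. The first layer adds a vector $u_a$ to $p$ when $q$ is near $X_a$, with the $u_a$ so far apart that the sets $Y_b+u_a$ are disjoint. The second adds $\alpha(a,b)tv_q$ to $q$ when $p$ is near $Y_b+u_a$. For large $t$, the sets $X_a+\alpha tv_q$ are disjoint for distinct pairs $(a,\alpha)$. Near each of them, the third layer adds $\alpha tv_p-u_a$ to $p$.
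\end{IEEEproof}

\section{Results}
We address three questions.
\begin{enumerate}
\item How much depth does a small ridge dimension cost?
\item Can spline refinement alone drive the error to zero on the data section?
\item Can a single depth serve all targets?
\end{enumerate}

\subsection{Reduction of the Ridge Dimension}

\begin{theorem}[Bounded overhead]\label{thm:ridge}
Let $1\le m\le d$ and $s\ge0$. Every full-ridge network of depth $L$ is $(m,\kappa L)$-approximable on every compact subset of $\R^{2d}$, with $\kappa$ as in \eqref{eq:constants}.
\end{theorem}

\begin{IEEEproof}
By continuity of composition, it suffices to treat one layer. Its linear forms commute, so a linear symplectic change of coordinates makes them functions of $q$. The layer is then a shear $S_V$, and we may assume that $V$ is smooth. After an affine symplectic rescaling, the given compact set lies over $I=[0,1]^d$. It remains to approximate $V$ in $C^{s+1}(I)$ by functions of cost at most $\kappa$.

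Put $k=s+1$ and $n=\binom{k+d-m}{d-m}$. This is the dimension of the space of forms of degree $k$ in $q'$. Powers of linear forms span that space, so it has a basis $(a_j\cdot q')^k$, $1\le j\le n$. Differentiation shows that the $(a_j\cdot q')^i$ span the forms of degree $i$ for each $i\le k$. Hence every polynomial in $q$ of degree at most $k$ can be written as
\begin{equation}\label{eq:ridgepoly}
\sum_{j=1}^nP_j(a_j\cdot q',q''),\qquad\deg P_j\le k .
\end{equation}

Fix $G$ and $\nu$. The $\nu$-cells that meet $I$ lie in $[-1,2]^d$ and are products of intervals, with $G+1$ choices on each axis. Number these intervals $0,\dots,G$. Let $M$ exceed $2|a_j\cdot q'|$ on $[-1,2]^d$ for all $j$. Choose a smooth $\ell_{\nu i}$ equal to $M(G+1)^{i-1}\alpha$ on interval number $\alpha$, and put
\[
\ell_\nu(q)=\sum_{i=1}^d\ell_{\nu i}(q_i).
\]
This function equals a different multiple of $M$ on each of the cells. The ranges of $\ell_\nu+a_j\cdot q'$ on different cells are thus disjoint compact intervals. By \eqref{eq:ridgepoly}, there are smooth $g_{\nu j}:\R^m\to\R$ such that
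\[
T_\nu(q)=\sum_{j=1}^n(\partial_1g_{\nu j})\bigl(\ell_\nu(q)+a_j\cdot q',\,q''\bigr)
\]
equals, on each of these cells, the Taylor polynomial of $V$ of degree $k$ at the center of the cell.

Let $V_G=\sum_\nu\chi_\nu T_\nu$. By \eqref{eq:unity}, $V_G-V=\sum_\nu\chi_\nu(T_\nu-V)$. On the $\nu$-cells meeting $I$, the derivatives of $T_\nu-V$ of order $j\le s+1$ are $O(G^{j-k-1})$. The Leibniz rule gives
\begin{equation}\label{eq:VG}
\|V_G-V\|_{C^{s+1}(I)}\le CG^{-(k-s)}.
\end{equation}

Finally, $\chi_\nu T_\nu$ is the $C^{s+1}$ limit on balls, as $\delta\to0$, of
\begin{multline*}
\frac1\delta\sum_jg_{\nu j}(\ell_\nu+\delta\chi_\nu+a_j\cdot q',q'')\\
-\frac1\delta\sum_jg_{\nu j}(\ell_\nu+a_j\cdot q',q'').
\end{multline*}
Lemma~\ref{lem:product} gives $c'(\ell_\nu+\delta\chi_\nu)\le3d+1$ and $c'(\ell_\nu)\le d$. By Lemma~\ref{lem:readout}, the two sums cost at most $6d+2+n$ and $2d+n$. Summing over $\nu$ gives $c(V_G)\le(2d+1)(2n+8d+2)=\kappa$ for every $G$.
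\end{IEEEproof}

\paragraph{Fixed-ridge interpretation}
Suppose a full-ridge network of depth $L$ has error less than $\varepsilon$ for some target on some compact set. Then so does a \GRB{} of ridge dimension $m$ and depth $\kappa L$. No ridge structure of the target is needed. By Proposition~\ref{prop:density}, this applies to every $C^{\bar s}$ symplectic embedding near a compact convex set, and to every $\varepsilon>0$.

\subsection{Fixed Depth on the Data Section}
Let $\cD\subset\R^d$ be compact and convex, and put $\cK_S=\cD\times\{0\}$. The \emph{base map} of a symplectic map $\Psi$ defined near $\cK_S$ is the position component $F(q)$ of $\Psi(q,0)$. We call $\Psi$ \emph{monotone} if its base map is strongly monotone, in the sense that $DF+DF^\top$ is positive definite on $\cD$. This holds if $\|DF-I\|<1$ in operator norm, and hence for short time steps of a smooth flow.

For a $C^1$ symplectic embedding $\Psi$ of a neighborhood of $\cK_S$, let $L_0(\Psi)$ be the least depth of a smooth full-ridge network $W_0$ such that $W_0^{-1}\circ\Psi$ is monotone. It is finite by Proposition~\ref{prop:density}, applied with $k=1$ on a convex neighborhood of $\cK_S$. It depends neither on $s$ nor on an accuracy, and it is zero for monotone $\Psi$.

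\begin{theorem}[Exact matching and fixed depth]\label{thm:section}
Let $\cD$ be compact and convex, and let $\Psi$ be a symplectic embedding of a neighborhood of $\cK_S$.
\begin{enumerate}
\item[(a)] If $\Psi$ is smooth, some smooth full-ridge network of depth at most $L_0(\Psi)+8\beta$ has the same derivatives as $\Psi$ of orders $0,\dots,s$ at every point of $\cK_S$.
\item[(b)] If $\Psi$ is $C^{\bar s}$, it is $\bigl(m,\kappa(L_0(\Psi)+8\beta)\bigr)$-approximable on $\cK_S$.
\item[(c)] Let $\Psi=T^*F\circ S_V$, where $V$ is smooth and $F$ is a smooth embedding of a neighborhood of $\cD$. Put $L=L_0(T^*F)+2d+2$. Then $\Psi$ is $(d,L)$-approximable and $(m,\kappa L)$-approximable on every compact subset of $\cD\times\R^d$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (a), replace $\Psi$ by $W_0^{-1}\circ\Psi$, so that it is monotone.

\emph{Step 1: values on the section.}
Work on a convex open neighborhood of $\cD$ on which $DF+DF^\top>0$. There $(F(x)-F(y))\cdot(x-y)>0$ for $x\ne y$. Put
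\[
F^i=(F_1,\dots,F_i,q_{i+1},\dots,q_d),\qquad0\le i\le d.
\]
If $F^i(x)=F^i(y)$, every term of this inner product vanishes, so $x=y$. The leading principal blocks of $DF$ are invertible, so each $F^i$ is an embedding. The map $F^i\circ(F^{i-1})^{-1}$ changes only coordinate $i$. Applying Lemma~\ref{lem:move} $d$ times sends $(q,0)$ to $(F(q),0)$ for $q$ near $\cD$.

As in that lemma, $\Psi(q,0)=(F(q),\nabla U(F(q)))$ near $\cD$ for some smooth $U$. Append $S_U$ and merge adjacent shears. The result is a network $W_1$ of depth $2d+1$ that agrees with $\Psi$ on the section near $\cK_S$.

\emph{Step 2: symbols.}
For $k\ge2$, let $\cG_k$ consist of the smooth symplectic maps, defined near $\cK_S$, of the form
\[
R(q,p)=(Q,P)=\bigl(q+O(|p|^{k-1}),\;p+O(|p|^k)\bigr).
\]
By \eqref{eq:normal}, $W_1^{-1}\circ\Psi\in\cG_2$.

For $R\in\cG_k$, the functions $(q,P)$ are coordinates near $\cK_S$, and we may restrict them to a convex range. The form $(p-P)\cdot dq+(Q-q)\cdot dP$ is closed and vanishes where $P=0$. It therefore has a primitive $H(q,P)$ with $H(q,0)=0$. Since $\partial_PH=Q-q$, we have $H=O(|P|^k)$. Let $h$ be the Taylor term of $H$ of degree $k$ in $P$. Substituting $P=p+O(|p|^k)$ gives
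\begin{equation}\label{eq:symbol}
\begin{aligned}
Q&=q+\partial_ph(q,p)+O(|p|^k),\\
P&=p-\partial_qh(q,p)+O(|p|^{k+1}).
\end{aligned}
\end{equation}
We call $h$ the \emph{symbol} of $R$. It vanishes exactly when $R\in\cG_{k+1}$. Symbols add under composition, because the cross terms in the two lines of \eqref{eq:symbol} have orders $2k-2\ge k$ and $2k-1\ge k+1$. By Hamilton's equations, the time-one flow of a Hamiltonian $h+O(|p|^{k+1})$ lies in $\cG_k$ and has symbol $h$.

\emph{Step 3: realizing a symbol.}
Each symbol of degree $k$ is a sum of $n_k=\binom{k+d-1}{d-1}$ terms $b(q)(w\cdot p)^k$, with $b$ smooth and the unit vectors $w$ taken from a fixed list. We realize one term with eight layers.

After an orthogonal change of both $q$ and $p$, assume $w=e_1$. Extend $b$ from a neighborhood of $\cD$ with compact support, and choose $C>\sup|b|$. Define a diffeomorphism $\psi=(\psi_1,q_2,\dots,q_d)$ of $\R^d$ by
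\[
\psi_1(q)=\int_0^{q_1}\bigl(b(t,q_2,\dots,q_d)+C\bigr)^{-1/k}dt .
\]
Let $E$ be its three-layer network from Lemma~\ref{lem:move}. By \eqref{eq:normal}, near $\cK_S$,
\[
p_1\circ E=\frac{p_1}{\partial_1\psi_1}+O(|p|^2)=(b+C)^{1/k}p_1+O(|p|^2).
\]
Let $\varphi$ be the layer with Hamiltonian $p_1^k$. Then $E^{-1}\circ\varphi\circ E$ is the time-one flow of $(p_1\circ E)^k$, so its symbol is $(b+C)p_1^k$. An eighth layer, with Hamiltonian $-Cp_1^k$, leaves $b\,p_1^k$.

\emph{Step 4: induction.}
For $k=2,\dots,s+1$, cancel the current symbol with a network $W_k$ of depth $8n_k$. Then
\[
W_{s+1}\circ\dots\circ W_2\circ W_1^{-1}\circ\Psi\in\cG_{s+2}.
\]
Elements of $\cG_{s+2}$ agree with the identity to order $s$ on $\cK_S$. So $W_1\circ W_2^{-1}\circ\dots\circ W_{s+1}^{-1}$ agrees with $\Psi$ to order $s$. Its depth is $2d+1+8(\beta-d-1)\le8\beta$, which proves (a). Note that its ridge matrices depend only on $d$ and $s$.

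For (b), Proposition~\ref{prop:density} approximates $\Psi$ in $C^{\bar s}$ near $\cK_S$ by smooth symplectic diffeomorphisms. Monotonicity is a $C^1$-open condition, so the same $W_0$ works for all sufficiently close approximants. Apply (a) to them, and then Theorem~\ref{thm:ridge}.

For (c), apply Step 1 to $W_0^{-1}\circ T^*F$. This gives a smooth network $W=(W^q,W^p)$ of depth $L-1$ with $W(q,0)=(F(q),0)$ near $\cD$. Its conjugates
\[
(q,p)\mapsto\bigl(W^q(q,p/\lambda),\;\lambda W^p(q,p/\lambda)\bigr)
\]
are networks of the same depth. By \eqref{eq:normal} and Taylor's formula, they converge to $T^*F$ with all derivatives, on compact subsets of $\cD\times\R^d$, as $\lambda\to\infty$. Precompose with $S_V$, and use Theorem~\ref{thm:ridge} for general $m$.
\end{IEEEproof}

\paragraph{Spline-rate form}
Let $\Psi$ be smooth, and fix the network from (a). Its layers are smooth. Changing each by $O(\delta)$ in $C^s$, on a fixed large compact set, therefore changes the composition by $O(\delta)$ in $C^s(\cK_S)$. Splines of degree $r\ge s+2$ with $G$ intervals per coordinate approximate its Hamiltonians within $O(G^{-(r-s)})$ in $C^{s+1}$~\cite{schumaker}. Hence, for $m=d$ and at fixed depth,
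\begin{equation}\label{eq:rate}
\|\Phi_G-\Psi\|_{C^s(\cK_S)}\le CG^{-(r-s)}.
\end{equation}
On the data section, this is the bound of \cite{calisym} with the term $\varepsilon_{\rm Henon}$ deleted.

\paragraph{Rate with univariate splines}
In terms of the number $N\asymp G^d$ of coefficients, \eqref{eq:rate} reads $CN^{-(r-s)/d}$. Ridge dimension one attains the same exponents if repeated knots and a larger degree are allowed. Precisely, for smooth $\Psi$ and each integer $k>s$, there are networks with $m=1$, with depth and spline degree independent of $N$, and with $O(N)$ coefficients, such that
\begin{equation}\label{eq:rate1}
\|\Phi_N-\Psi\|_{C^s(\cK_S)}\le CN^{-(k-s)/d}.
\end{equation}

To prove this, run the proof of Theorem~\ref{thm:ridge} on each layer, with Taylor degree $k$ and two changes. First, take $\tau$, $\ell_{\nu i}$ and $g_{\nu j}$ piecewise polynomial of class $C^{s+2}$, joining their prescribed pieces by Hermite interpolation. Continue $\tau(G\,\cdot)$ polynomially outside $[-1,2]$. The proofs use no more smoothness than this. Second, replace the exponential in Lemma~\ref{lem:product} by the identity
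\[
x_1\cdots x_d=\frac1{2^dd!}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,(\sigma\cdot x)^d ,
\]
with $x_1=\hat f_1(q_1)$ and $x_i=f_i(q_i)$ for $i\ge2$. This raises the cost of a product to $2^d(2d+1)$.

Every ridge Hamiltonian is now a piecewise polynomial of bounded degree with $O(G^d)$ pieces. The limits in $\lambda$ and $\delta$ change only ridge vectors and scalar factors, so their errors can be made smaller than $G^{-(k-s)}$ without adding knots. Thus \eqref{eq:VG} gives \eqref{eq:rate1}.

\paragraph{Induced physical predictor}
Suppose the joint transition $F(x,e)=(f_e(x),e)$ of state and ports is a smooth embedding near $\cD$. Apply (b) to $T^*F$. One network depth with univariate splines then makes both the $C^s$ prediction error and the drift away from the section arbitrarily small. If $DF+DF^\top>0$ on $\cD$, that depth is at most $8\kappa\beta$.

\subsection{A Single Depth for All Targets}
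The next result needs no condition on the topology of the domain.

\begin{theorem}[Almost uniform approximation]\label{thm:lusin}
Let $\mathcal U\subset\R^{2d}$ be open, and let $\Psi:\mathcal U\to\R^{2d}$ be an injective $C^{\bar s}$ symplectic map. Let $\mu$ be a Borel probability measure on a compact set $\cK\subset\mathcal U$. For every $\varepsilon>0$ there is a compact $\cK'\subset\cK$ with $\mu(\cK\setminus\cK')\le\varepsilon$ on which $\Psi$ is $\bigl(m,\kappa(8\beta+20)\bigr)$-approximable.
\end{theorem}

\begin{IEEEproof}
Fix $0<\delta<1$. We construct a smooth full-ridge network of depth $8\beta+20$ whose $C^s$ error is at most $\delta$ on a compact set missing mass at most $6d\delta$. Intersecting these sets along a sequence with $6d\sum_i\delta_i\le\varepsilon$, and applying Theorem~\ref{thm:ridge}, then proves the claim.

\emph{Step 1: local models.}
Let $\delta'>0$ and $z_0\in\cK$. By Proposition~\ref{prop:density}, some smooth symplectic diffeomorphism $\Psi'$ is $\delta'/2$-close to $\Psi$ in $C^{\bar s}$ near $z_0$. Write
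\[
\Psi'(z)=\Psi'(z_0)+D\Psi'(z_0)\,R(z-z_0),
\]
so that $R(0)=0$ and $DR(0)=I$. If $s\le1$, replace $R$ by the identity. Otherwise replace it by the network of Theorem~\ref{thm:section}(a) for $\cD=\{0\}$.

Each of the two translations takes two layers. Every symplectic matrix is a product of at most nine unit block-triangular symplectic matrices~\cite{triangular}, so $D\Psi'(z_0)$ fits into ten alternating shears. We obtain a model of depth at most $8\beta+14$ that is $\delta'$-close to $\Psi$ in $C^{\bar s}$ on an open ball about $z_0$. Its ridge matrices do not depend on $z_0$. Finitely many such balls cover $\cK$.

\emph{Step 2: disjoint images.}
Choose cores of mesh $\eta<1$ that miss mass at most $2d\delta$ of $\Psi_*\mu$. Let $\cK_1,\dots,\cK_N$ be their nonempty preimages in $\cK$. The inverse of $\Psi$ is Lipschitz on $\Psi(\cK)$, so these sets have diameter $O(\eta)$. For small $\eta$, each lies in one of the balls.

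Let $W_\alpha$ be the model of a ball containing $\cK_\alpha$, with its final translation adjusted so that $W_\alpha=\Psi$ at one point of $\cK_\alpha$. Then $|W_\alpha-\Psi|\le C\delta'\eta$ on $\cK_\alpha$, where $C$ depends only on $\Psi$ and $\cK$. We choose $\delta'\le\delta$ at the outset with $C\delta'<\delta/2$. The $C^s$ error on $\cK_\alpha$ is then at most $\delta$. Since cores are $\delta\eta$ apart, the compact sets $W_\alpha(\cK_\alpha)$ are disjoint.

\emph{Step 3: parallel evaluation.}
Let $C_\ell=(B_\ell\;A_\ell)\ne0$ be the common ridge matrices of the models, and $K_{\ell\alpha}$ the Hamiltonians of $W_\alpha$. Choose $v$ with $v_q\ne0$ and $C_\ell v\ne0$ for all $\ell$. The translated network
\[
z\mapsto W_\alpha(z-\alpha tv)+\alpha tv
\]
has Hamiltonians $K_{\ell\alpha}(\xi-\alpha tC_\ell v)$. For inputs near $\cK_\alpha+\alpha tv$, its $\ell$th Hamiltonian is evaluated within a distance of $\alpha tC_\ell v$ that does not depend on $t$. For large $t$, these regions are disjoint for different $\alpha$. Gluing the Hamiltonians gives one network $W$ of the same depth that equals the translated network near $\cK_\alpha+\alpha tv$, for every $\alpha$.

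Apply Lemma~\ref{lem:sort} to the sets $\cK_\alpha$ with the measure $\mu$, and to the sets $W_\alpha(\cK_\alpha)$ with its image under the $W_\alpha$. Call the resulting networks $\Sigma_{\rm in}$ and $\Sigma_{\rm out}$. Then $\Sigma_{\rm out}^{-1}\circ W\circ\Sigma_{\rm in}$ equals $W_\alpha$ near every point of $\cK_\alpha$ retained by both applications. These points form a compact set that misses mass at most $6d\delta$.
\end{IEEEproof}

\subsection{Summary}
Table~\ref{tab:summary} compares the depths above with the lower bounds of the Appendix, where $\cJ(n)=\binom{n+s+1}{n}-1$. For fixed $d$, the two entries in each row have the same order in $s$. For fixed $s$ and $m=1$, the overhead in the first row lies between orders $d^{s+1}$ and $d^{s+2}$.

\begin{table}[ht]
\centering
\caption{Worst-case depth. The data-section rows are for monotone targets and convex $\cD$ with nonempty interior.}
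\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Task & Sufficient & Necessary\\
\midrule
One full-ridge layer & $\kappa$ & $\cJ(d)/\cJ(m)$\\
Data section, exact, smooth, $m=d$ & $8\beta$ & $\beta$\\
Data section, any accuracy & $8\kappa\beta$ & $\cJ(2d)/\cJ(m)$\\
Off a set of small measure & $\kappa(8\beta+20)$ & $\cJ(2d)/\cJ(m)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Ridge dimension one is as expressive as full ridge dimension, up to a factor in depth that is independent of the target and of the accuracy. On compact convex parts of the data section, the total depth is also independent of the accuracy, and the spline rate holds for smooth embeddings with no residual term.

The constructions use large scalar factors, so they say nothing about conditioning or training. It would be useful to bound these factors and to close the gap of order $d$ in the overhead. Uniform fixed-depth approximation of general smooth targets on full-dimensional sets is not settled here.

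\appendices
\section{Optimality of the Depth}
This appendix proves the lower bounds. They allow arbitrary ridge matrices and arbitrarily fine splines. The number $\cJ(n)$ is the dimension of the space of polynomials in $n$ variables of degree at most $s+1$ without constant term.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\cD$ have nonempty interior.
\begin{enumerate}
\item[(a)] If $L<\cJ(d)/\cJ(m)$, some smooth shear $S_V$ fails to be $(m,L)$-approximable on some finite subset of $\cK_S$.
\item[(b)] If $L<\cJ(2d)/\cJ(m)$, some smooth monotone Hamiltonian diffeomorphism fails to be $(m,L)$-approximable on some finite subset of $\cK_S$.
\item[(c)] If $L<\beta$, some smooth monotone Hamiltonian diffeomorphism is matched to order $s$ along $\cK_S$ by no smooth full-ridge network of depth $L$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Fix distinct points $z_1,\dots,z_M\in\cK_S$. Record the derivatives of a map of orders $0,\dots,s$ at these points. For a network, the chain rule expresses this record as a polynomial in two kinds of data: the entries of the ridge matrices, and the derivatives of orders $1,\dots,s+1$ of each ridge Hamiltonian at the $M$ arguments where it is evaluated. The records of all networks of depth $L$, together with their limits, therefore lie in a real algebraic set of dimension at most
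\begin{equation}\label{eq:count}
2dmL+ML\,\cJ(m).
\end{equation}

For (b), take Hamiltonians $H=\sum_i\rho_i(z)P_i(z-z_i)$. Here the $\rho_i$ are bump functions with disjoint supports, equal to one near $z_i$, and the $P_i$ are polynomials of degree at most $s+1$ without constant term. The record of the time-one map depends smoothly on $(P_i)$. Its differential at zero sends $(P_i)$ to the record of the Hamiltonian vector field of $H$, and is therefore injective. Small $(P_i)$ thus give monotone maps whose records fill a manifold of dimension $M\cJ(2d)$. For large $M$ this exceeds \eqref{eq:count}.

For (a), take $\rho_i$ and $P_i$ to depend only on $q$. The time-one maps are then shears, and the dimension is $M\cJ(d)$.

For (c), fix an interior point $q_0$ of $\cD$. Record instead the derivatives $\partial_q^\gamma\partial_p^\alpha$ at $(q_0,0)$ with $|\gamma|\le M$ and $|\alpha|\le s$. Smooth maps that agree to order $s$ along $\cK_S$ have the same record. As before, the records of networks lie in an algebraic set of dimension at most
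\[
L\left[2d^2+\binom{d+M+s+1}{d}\right].
\]
Take Hamiltonians $\sum_{|\alpha|\le s+1}b_\alpha(q)p^\alpha$, cut off away from $(q_0,0)$, where the $b_\alpha$ are polynomials of degree at most $M$ and $b_0(q_0)=0$. The record of the vector field determines every $b_\alpha$. Small such Hamiltonians therefore give records filling a manifold of dimension $\beta\binom{d+M}{d}-1$. The ratio of the first dimension to the second tends to $L/\beta<1$ as $M\to\infty$, which proves (c).
\end{IEEEproof}

\paragraph{Almost uniform form}
Let $\mu$ be uniform on the finite set in (b), and take $\varepsilon<1/M$. Then no point can be removed, so the bound $\cJ(2d)/\cJ(m)$ applies to Theorem~\ref{thm:lusin} as well.

\end{document}
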